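\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myrule}{Rule}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\rule{1ex}{0.8em}\medskip}

\newcommand{\sgn}{\mathop{\rm sign}\nolimits}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Pseudorandom Prices from Deterministic Momentum and Contrarian
Traders under LWE and LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aspnes, Fischer, Fischer, Kao, and Kumar suggested that the prices
produced by simple traders might be deterministic and still look
random to every efficient observer. We prove this under standard
cryptographic assumptions, in two variants of their
momentum--contrarian model. In the first, every trader buys or sells
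one share each day by comparing a fixed weighted trend with a fixed
threshold. Assuming that learning with errors (LWE) is hard for a
quasi-polynomial modulus, we construct hidden weights and thresholds
for which the price is computationally indistinguishable from a simple
random walk over every polynomial horizon. In the second, traders
switch between the two strategies according to independent random
calendars of length $n$. Their order sizes and time scales are powers
of two spanning a quasi-polynomial range, and the price moves by a
fixed increment. Assuming that learning parity with constant noise
(LPN) is hard, no efficient speculator can tell this market from a
market of coin flippers if her daily orders are at most
$(1-\epsilon)\sqrt{2\ln n}$ standard deviations of the order flow. The
bound is sharp: with $(1+\epsilon)\sqrt{2\ln n}$ standard deviations,
she can foretell the move on a day when she does not trade.
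\end{abstract}

\section{Introduction}
Since Bachelier, the random walk has been the benchmark model of a
stock price. Its randomness is usually attributed to news or to noise
traders. Aspnes, Fischer, Fischer, Kao, and Kumar \cite{AFFKK} proposed
another explanation: the price may be determined by simple trading
rules, with a pattern that is too hard to compute. They simulated a
market of momentum and contrarian traders, called the DSMC model. For
a more general model they proved that prediction from a given history
is complete for PP or, with a probability gap, for a class containing
${\rm P}^{{\rm NP}[O(\log n)]}$. They left the proposed explanation as
a possibility, and asked for the simplest model in which prediction is
hard.

Worst-case hardness does not establish this possibility. It concerns
histories chosen by a reduction, which the market may almost never
produce. Indeed, suppose that $m$ traders draw their strategies from an
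explicit list of $h$, as in \cite{AFFKK}. The direction of a price
move is then a linear threshold function of the $h$ recommended
orders, and the perceptron algorithm gets it wrong at most $hm^2$
times, however long the market runs. At the other extreme, a trader
who may run any secret program can simply run a pseudorandom
generator. The real question is whether traders with hidden
parameters, each of whom is easy to predict, can together produce a
price that is not. We give two positive answers.

\begin{enumerate}
\item
We take the DSMC model, remove strategy switching, and give each trader
her own weights and threshold for the trend. All traders trade one
share every day, and their rules never change. Under LWE with modulus
$n^{O(\log n)}$, there is an efficiently samplable market of
polynomial size whose price is indistinguishable from a simple random
walk for any polynomial number of days (Theorem~\ref{thm-wt}). The
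weights in this market are carefully coordinated.
\item
No such coordination is needed if traders switch strategies after
price falls on privately marked days. We let order sizes and time
scales range over powers of two up to $n^{O(\log n)}$, and let the
price move by a fixed increment. Under constant-noise LPN, independent
random calendars of length $n$ make the price pseudorandom. This holds
even against a speculator who trades adaptively, if her orders are at
most $(1-\epsilon)\sqrt{2\ln n}$ standard deviations of the daily order
flow (Theorem~\ref{thm-hard}). It fails, unconditionally, at
$(1+\epsilon)\sqrt{2\ln n}$ (Theorem~\ref{thm-easy}).
\end{enumerate}

Both markets are closed: after initialization they receive no news and
make no random choices. An observer of unlimited power, who always
follows the plurality of the initializations consistent with the past,
makes at most one mistake per bit of initialization. An efficient
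observer of any one trader's orders also makes only polynomially many
mistakes. In the first model this is online learning of a halfspace
\cite{MT94}, and in the second it is Gaussian elimination. Yet under
our assumptions no efficient observer of the price does noticeably
better than guessing.

Hasanhodzic, Lo, and Viola \cite{HLV11} define market efficiency
relative to computational resources and study strategies of bounded
memory. Maymin \cite{May11} relates efficiency to P versus NP. Wolfram
\cite{Wol02} and Maymin \cite{May09} simulate simple deterministic
markets that look random, and Noguer i Alonso \cite{Nog26} argues in
general terms that markets are hard to predict without being random.
We know of no earlier proof of pseudorandomness for a closed market of
such traders. In learning theory, Doron-Arad, Mehalel, and Mossel
\cite{DMM26} prove LPN-hardness for stochastic autoregressive
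generators observed end to end. Our markets are deterministic and
reveal every step.

The main obstacle is feedback, since the traders' only input is the
public price history that they themselves create. It would suffice for
tomorrow's move to be a pseudorandom function of recent moves. But in
our first model it is a majority of threshold functions, and that
class contains no pseudorandom functions \cite{GHR92,KL01}. Weak
pseudorandom functions, which are secure on random inputs, are not in
general secure on their own outputs \cite{PS07}. In the first model,
we make the price sequence carry an encrypted counter that tells the
traders which of several keys is in use. In the second, slow traders
supply fresh inputs to fast ones, and small traders supply noise to
large ones.

Several ingredients come from earlier work. Lemma~\ref{lem-round} is
the rounding argument of Banerjee, Peikert, and Rosen \cite{BPR12}.
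Using one key for each doubling of the output is due to Damg{\aa}rd and
Nielsen \cite{DN02} and Maurer and Sj\"odin \cite{MS07};
Lemma~\ref{lem-nonce} does this with bounded memory. Karchmer
\cite{Kar26} uses weak pseudorandom functions at randomly chosen
points to mask a visible computation. Ding, Jain, and Komargodski
\cite{DJK25} recursively use pseudorandom bits as LPN noise.
Lemma~\ref{lem-mask} is a form of the binomial mechanism of
differential privacy \cite{DKMMN06}. Lemma~\ref{lem-source} is related
to the reduction for non-uniform LWE in \cite{BLMR13}, but allows
inputs that depend on earlier answers.

Section~\ref{sec-models} defines the two models, and
Section~\ref{sec-assume} states the assumptions.
Sections~\ref{sec-wt} and~\ref{sec-ps} analyze the two models and can
be read independently. Section~\ref{sec-future} lists open problems.

\section{Two Market Models}\label{sec-models}
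Each model has one stock, whose price on day $t$ is $P_t$, and a unit
$\alpha>0$ of price change. Throughout, $n$ is a large integer and
\[ k=\lceil(\log_2 n)^2\rceil , \]
so that $2^k$ eventually exceeds every polynomial in $n$.

\subsection{Defining the WTMC Model}
A market in the {\it weighted-trend momentum--contrarian} (WTMC) model
consists of a memory size $K$, initial prices $P_0,\ldots,P_K$, and a
set of traders. Each trader is permanently either a momentum trader or
a contrarian. She has nonnegative integer weights $w_1,\ldots,w_K$ and
an integer threshold $\theta$.

\begin{myrule}{\bf(Trading)}\rm\label{rule-wt}
On day $t>K$, a trader's trend is
$\sum_{u=1}^K w_u\sgn(P_{t-u}-P_{t-u-1})$. A momentum trader buys one
share if her trend is at least $\theta$ and sells one share otherwise.
A contrarian does the opposite.
\end{myrule}

\begin{myrule}{\bf(Price Adjustment)}\rm\label{rule-pi}
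$P_t-P_{t-1}$ is $\alpha$ times the number of buys minus the number of
sells on day $t$.
\end{myrule}

With all weights $1$ and $\theta=0$, these are the trading and price
rules of the DSMC model.

\subsection{Defining the PSMC Model}
In the {\it price-switching momentum--contrarian} (PSMC) model, each
trader has a public {\it type} $(j,\phi,w)$. It consists of a {\it
scale} $j\in\{0,\ldots,k\}$, a {\it phase} $\phi\in\{1,\ldots,n\}$,
and a {\it size} $w\in\{1,2,4,\ldots,W\}$, where $W=2^{k-1}$. We
require between $k$ and $4k$ traders of every type, so there are
$m=O(n\log^6 n)$ traders. If traders pick their types independently
and uniformly, with $2k$ per type on average, then by Chernoff bounds
the requirement fails with probability $n^{-\omega(1)}$.

\begin{myrule}{\bf(Market Initialization)}\rm
Each trader privately chooses a {\it default} $c\in\bits$ and a {\it
calendar} $s\in\bits^n$, uniformly and independently of all other
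choices.
\end{myrule}

Let $y_t=1$ if $P_t<P_{t-1}$ and $y_t=0$ otherwise, with $y_t=0$ for
$t\le0$.

\begin{myrule}{\bf(Switching and Trading)}\rm\label{rule-ps}
A trader of type $(j,\phi,w)$ trades on the days $t=2^j(\phi+\rho n)$
for $\rho=0,1,2,\ldots$, and holds on all other days. Her {\it window}
on day $t$ is
$x(t)=(y_{t-n2^j},\,y_{t-(n-1)2^j},\ldots,y_{t-2^j})$, and her order is
\[ w\cdot(-1)^{\,y_{t-1}+c+\ip{s}{x(t)}}, \]
where positive means buy.
\end{myrule}

In words, she looks at the market every $2^j$ days and trades once in
each cycle of $n$ looks. She begins each cycle with her default
strategy, momentum or contrarian, and switches whenever the price
falls on a day marked in her calendar. As a momentum trader she sells
exactly when the price fell yesterday. Besides her default and
calendar, she need only remember her current strategy.

Let $\sigma_t^2$ be the sum of the squared sizes of the traders who
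trade on day $t$. A {\it speculator of power $b$} is an additional
participant who knows all the types and sees the prices. At the start
of day $t$ she submits an integer order $v_t$ with $|v_t|\le b\sigma_t$.

\begin{myrule}{\bf(Price Adjustment)}\rm
If $D_t$ is the sum of all orders on day $t\ge1$, then
$P_t=P_{t-1}+\alpha\sgn(D_t)$.
\end{myrule}

This is the fixed increment rule of \cite{AFFKK}. The corresponding
{\it coin market} is the same, except that each trader flips a fresh
fair coin on each of her trading days to decide between $+w$ and $-w$.
Thus $\sigma_t$ is the standard deviation of the traders' net order in
the coin market.

\section{Computational Assumptions}\label{sec-assume}
An algorithm is {\it efficient} if it is given by randomized circuits
of size polynomial in $n$. A quantity is {\it negligible} if it is
$n^{-\omega(1)}$. Two distributions are {\it indistinguishable} if no
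efficient algorithm accepts them with probabilities that differ by a
non-negligible amount. A sequence is {\it pseudorandom} if every
prefix of polynomial length is indistinguishable from uniform. Because
circuits are non-uniform, a hybrid argument with polynomially many
steps may fix the worst step for each $n$. We ignore the exponentially
small errors incurred by sampling with fair bits.

\begin{definition}\rm
Let $q=2^{6k}$. The {\it LWE assumption} is that, for a uniform secret
$s^*\in\ZZ_q^n$, the sequence of samples $(a,\ip{a}{s^*}+e \bmod q)$
is pseudorandom. In each sample $a$ is uniform in $\ZZ_q^n$ and $e$ is
an independent rounded Gaussian of standard deviation $n$.
\end{definition}

This assumption follows from the worst-case quantum hardness of
approximating the length of the shortest lattice vector within factors
$n^{O(\log n)}$ \cite{Reg09,PRS17}.

\begin{definition}\rm
The {\it LPN assumption} \cite{BFKL93} is that there is a constant
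$\eta\in(0,1/2)$ with the following property. For a uniform secret
$s^*\in\bits^d$, the sequence of samples $(a,\ip{a}{s^*}+e\bmod 2)$ is
pseudorandom, with $d$ in the role of $n$. In each sample $a$ is
uniform in $\bits^d$ and $e$ is an independent bit with
$\Pr[e=1]=\eta$.
\end{definition}

\section{Predicting a WTMC Market}\label{sec-wt}
We first show that groups of traders can test linear forms in the
recent price moves. We then define a pseudorandom bit sequence, and
show that such tests can compute each of its bits from the preceding
ones without knowing the date.

In this section $q=2^{6k}$ and $d=6kn$. {\it Bit $r$} of an integer is
the coefficient of $2^r$ in its binary expansion. We write $\beta_i$
for bit $i$ of $\beta$, and $\nu(\beta)$ for the exponent of $2$ in
$\beta$.

\subsection{Markets as Systems of Interval Tests}
Suppose that the price moves on every day, and let $x_t$ be $1$ for a
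rise and $0$ for a fall.

\begin{lemma}\label{lem-club}
Let $U$ be an integer affine form in $x_{t-1},\ldots,x_{t-K}$, and let
$A\subseteq\{0,\ldots,q-1\}$ be a union of $J$ intervals. There is a
set of at most $2J(K+1)$ WTMC traders whose net order on day $t$ is
$2$ if $U\bmod q\in A$, and $0$ otherwise. Their weights are less than
$q$ and their thresholds are $O(Kq)$ in absolute value.
\end{lemma}
\begin{proof}
Reduce the coefficients of $U$ to $[0,q)$, and write it as $c+S$ with
$S=\sum_u w_ux_{t-u}$. Then $0\le c+S<(K+1)q$. So $U\bmod q\in A$
exactly when $S$ lies in one of at most $J(K+1)$ disjoint intervals
$[\theta_1,\theta_2)$. The trend with weights $w_u$ is
$2S-\sum_uw_u$. For each interval, take a momentum trader with
threshold $2\theta_1-\sum_uw_u$ and a contrarian with threshold
$2\theta_2-\sum_uw_u$. Both buy when $S$ is in the interval, and
otherwise their orders cancel.
\end{proof}

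We call such a set of traders a {\it club}.

\subsection{A Pseudorandom Sequence with a Hidden Counter}
For $s\in\ZZ_q^d$ and $a\in\bits^d$, let
\[ F_s(a)=\bigl\lfloor(\ip{s}{a}\bmod q)/2^k\bigr\rfloor
   \in\{0,\ldots,2^{5k}-1\}. \]

\begin{lemma}\label{lem-round}
Assume LWE. For a uniform key $s$ and independent uniform inputs $a$,
the sequence of pairs $(a,F_s(a))$ is pseudorandom.
\end{lemma}
\begin{proof}
Given an LWE sample $(a^*,z)$, let $a\in\bits^d$ list the bits of
$a^*$. Then $a$ is uniform, and $\ip{a^*}{s^*}=\ip{a}{s'}$, where $s'$
lists the numbers $2^ls^*_i$. Choose a uniform $s''\in\ZZ_q^d$ once, so
that $s=s'+s''$ is uniform. Output $a$ and
$\lfloor((z+\ip{a}{s''})\bmod q)/2^k\rfloor$. If $z$ is uniform, so is
this pair. If the sample is real, the second component is $F_s(a)$
unless $|e|>2^{k/2}$ or $\ip{s}{a}$ is within $2^{k/2}$ of a multiple
of $2^k$. Both events have negligible probability, since $\ip{s}{a}$
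is uniform for each $a\ne0$.
\end{proof}

Let $h\ge d$ be polynomial in $n$. Define a random map
$G:\bits^h\to\bits^h$ as follows. Each output bit has its own
independent key $s$, and is the lowest bit of $F_s$ applied to the
first $d$ input bits. Equivalently, it is bit $k$ of an inner product
with $s$. Two independent maps $G_1,G_2$ give a Feistel permutation
$\pi(L,R)=(L',R')$ of $\bits^{2h}$, where
\begin{equation}\label{eq-feistel}
L'=L\oplus G_1(R),\qquad R'=R\oplus G_2(L').
\end{equation}
It is efficiently invertible given its keys. Let
$\pi_0,\ldots,\pi_{k-1}$ be independent permutations of this kind.
Define {\it nonces} by choosing $a_0\in\bits^{2h}$ uniformly and
setting
\[ a_\beta=\pi_{\nu(\beta)}(a_{\beta-1})\qquad(1\le\beta<2^k). \]

\begin{lemma}\label{lem-nonce}
Assume LWE. The sequence $a_0,a_1,a_2,\ldots$ is pseudorandom.
\end{lemma}
\begin{proof}
First consider pairs $(z,\pi(z))$ for independent uniform $z=(L,R)$.
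Whatever the keys are, $(R,L')$ is uniform. The other two halves are
$L=L'\oplus G_1(R)$ and $R'=R\oplus G_2(L')$. By
Lemma~\ref{lem-round}, applied to one key at a time, the sequence of
these pairs is pseudorandom.

For $0\le j\le k$, let hybrid $j$ choose $a_\beta$ uniformly and
independently whenever $2^j$ divides $\beta$, and follow the
recurrence otherwise. Hybrid $k$ is the real sequence, and hybrid $0$
is uniform. To compare hybrids $j+1$ and $j$, cut the sequence just
before every multiple of $2^{j+1}$. Each piece starts with a fresh
uniform nonce and has exactly one index $\beta$ with $\nu(\beta)=j$.
All its other steps use $\pi_0,\ldots,\pi_{j-1}$.

Choose these $j$ permutations ourselves. For each piece take a
challenge pair $(z,z')$, and set $a_{\beta-1}=z$ and $a_\beta=z'$.
Compute the later nonces of the piece by the recurrence, and the
earlier ones by inverting it. The first nonce of the piece is the
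image of $z$ under a permutation, so it is uniform. If $z'=\pi_j(z)$
for all pairs, we obtain hybrid $j+1$. If the $z'$ are independent and
uniform, we obtain hybrid $j$.
\end{proof}

We now arrange the nonces in blocks. Put
\[ \tau=5k^2,\quad M=d+\tau,\quad h=3M^3,\quad \Lambda=2h+\tau, \]
and let $Z=\{z_1,\ldots,z_M\}$, where $z_i=2Mi^2+i\le\Lambda/2$. For
$i\ne j$, the difference $z_i-z_j=(i-j)(2M(i+j)+1)$ determines $i-j$
by its residue modulo $2M$, and then determines $i+j$. These
differences are less than $\Lambda/2$ in absolute value, so they are
distinct modulo $\Lambda$. Hence
\begin{equation}\label{eq-sidon}
|(Z+\delta)\cap Z|\le1\ \mbox{ in $\ZZ_\Lambda$, for every }
\delta\not\equiv0 \pmod{\Lambda}.
\end{equation}

Block $\beta$ has positions $1,\ldots,\Lambda$. The nonce $a_\beta$ is
written, in order, in all positions other than $z_{d+1},\ldots,z_M$.
Let $\bar a_\beta\in\bits^d$ be the part of it that lands in
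$z_1,\ldots,z_d$. The positions $z_{d+1},\ldots,z_M$ hold $k$ {\it
tags} of $5k$ bits each:
\begin{equation}\label{eq-tag}
c_{\beta,i}=\Bigl\lfloor\bigl((\ip{s_i}{\bar a_\beta}
+2^{5k+i}\beta_i)\bmod q\bigr)/2^k\Bigr\rfloor,\qquad 0\le i<k.
\end{equation}
The {\it tag keys} $s_0,\ldots,s_{k-1}\in\ZZ_q^d$ are uniform and
independent of each other and of the nonces. Bits in positions outside
$Z$ are called {\it filler}; they do not enter~(\ref{eq-tag}). Let
$x_1,x_2,\ldots$ be the concatenation of blocks $0,1,2,\ldots$.

\begin{lemma}\label{lem-seq}
Assume LWE. The sequence $x_1,x_2,\ldots$ is pseudorandom.
\end{lemma}
\begin{proof}
The tag keys are independent of the nonces, so by
Lemma~\ref{lem-nonce} we may replace the nonces by uniform ones. Since
$c_{\beta,i}=F_{s_i}(\bar a_\beta)+2^{4k+i}\beta_i\bmod2^{5k}$,
Lemma~\ref{lem-round} then lets us replace the tags by uniform ones,
one key at a time.
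\end{proof}

\subsection{A Reduction from Sequences to Markets}
Let $K=2\Lambda$, so that the $K$ bits before $x_t$ include the whole
previous block and the finished part of the current one.

A {\it pattern} $(I,\mu)$ prescribes values $\mu_i$ for a nonempty set
$I\subseteq\{0,\ldots,k-1\}$ of bits. A number $\beta$ {\it matches}
it if $\beta_i=\mu_i$ for all $i\in I$. We give each position $p$ a
list of at most $2k$ patterns. For each $0\le j<k$, list the pattern
which says that bits $0,\ldots,j-1$ are $1$ and bit $j$ is $0$. If $p$
lies in tag $i$ and $j<i$, split this pattern in two according to bit
$i$. Every $\beta<2^k-1$ matches exactly one pattern on the list. That
pattern determines $\nu(\beta+1)$ and, if $p$ lies in tag $i$, also
bit $i$ of $\beta+1$.

For each $p$ and each pattern on its list we define two affine forms,
$\ell$ and $E$, in $x_{t-1},\ldots,x_{t-K}$. Their coefficients do not
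depend on $t$. They read these $K$ bits {\it as if} $t$ were position
$p$ of a block $\beta+1$, with $\beta$ matching the pattern.

The form $\ell$ is meant to have $x_t$ as its bit $k$. There are two
cases.
\begin{itemize}
\item
Suppose that $p$ holds a nonce bit. The pattern determines which
permutation is applied. By~(\ref{eq-feistel}), $x_t$ is bit $k$ of
$\ip{s}{a}+2^kx'$, where $s$ is one of the keys of that permutation
and $a$ and $x'$ are earlier bits at known lags. Take this form as
$\ell$.
\item
Suppose that $p$ lies in tag $i$. Then $x_t$ is bit $r$ of
$V=\ip{s_i}{\bar a_{\beta+1}}+o$ for some $k\le r<6k$. The pattern
determines the offset $o\in\{0,2^{5k+i}\}$, and $\bar a_{\beta+1}$ has
already been written. Obtain $\ell$ by dividing each of the $d+1$
coefficients of $V$ by $2^{r-k}$ and rounding down. Then
$0\le\lfloor V/2^{r-k}\rfloor-\ell\le d$. So bit $k$ of $\ell$ is
$x_t$ unless $\lfloor V/2^{r-k}\rfloor\bmod2^k<d$. We call this
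exception a {\it carry}.
\end{itemize}
In both cases, finish by reducing the coefficients of $\ell$ modulo
$2^{k+1}$. This preserves bit $k$, and ensures that
$0\le\ell<(d+2)2^{k+1}$ on every input.

The form $E$ checks whether the supposition about $t$ is right. Let
$\bar a'$ and $c'_i$ be the bits and numbers found at the lags where
$\bar a_\beta$ and $c_{\beta,i}$ would be. Set
\[ E=\sum_{i\in I}\bigl(\ip{s_i}{\bar a'}+2^{5k+i}\mu_i-2^kc'_i\bigr). \]
A {\it false alarm} occurs if $t>K$ is not in position $p$ of its
block, but $E$ is within $2^{4k}$ of a multiple of $q$.

\begin{lemma}\label{lem-bad}
Assume LWE, and let $T$ be polynomial in $n$. The probability that any
carry or false alarm occurs in $x_1,\ldots,x_T$ is negligible.
\end{lemma}
\begin{proof}
These events can be recognized efficiently from the nonces and the tag
keys, without the keys of the permutations. By Lemma~\ref{lem-nonce},
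we may therefore assume that the nonces are independent and uniform.
There are polynomially many events, so it suffices to bound each one.

If $\bar a_{\beta+1}\ne0$, then $V\bmod q$ is uniform over the choice
of $s_i$. Thus a given carry has probability at most $d2^{-k}+2^{-d}$.

For a false alarm, the bits read as $\bar a'$ lie in positions
$z_1+\delta,\ldots,z_d+\delta$ modulo $\Lambda$, for some
$\delta\not\equiv0$. By~(\ref{eq-sidon}), we can select $d-1$ of them
that are filler. Call them $X$, and fix all other nonce bits. No tag
depends on $X$, and the bits read as $c'_i$ are not among $X$. Hence
$E=\ip{\sigma}{X}+E_0$, where $E_0$ depends only on the tag keys and
the fixed bits, and $\sigma$ consists of $d-1$ coordinates of
$\sum_{i\in I}s_i$. The vector $\sigma$ is uniform, and the maps
$X\mapsto\ip{\sigma}{X}\bmod q$ form a universal hash family on
$\bits^{d-1}$. By the leftover hash lemma \cite{ILL89}, the value
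$\ip{\sigma}{X}\bmod q$ is within statistical distance
$\sqrt{q/2^{d-1}}$ of uniform, jointly with the tag keys. So the false
alarm has probability at most $2^{2-2k}+\sqrt{q/2^{d-1}}$.
\end{proof}

\begin{theorem}\label{thm-wt}
Assume LWE. There is a randomized polynomial-time algorithm that, on
input $1^n$, outputs a WTMC market with the following properties.
\begin{enumerate}
\item The memory size and the number of traders are polynomial in $n$.
All weights and thresholds have $O(\log^2n)$ bits.
\item For every polynomial $T$, the prices $P_0,\ldots,P_T$ are
indistinguishable from a simple symmetric random walk with steps
$\pm\alpha$.
\end{enumerate}
\end{theorem}
{\it Remark.} The market does not depend on $T$. The observer knows
the algorithm and sees every price, including the initial ones, but is
not told the weights or thresholds. The proof shows that the net order
is $\pm1$ on every day, except with negligible probability. So the
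theorem also holds for the fixed increment rule.

\begin{proof}
Let $Q=(d+2)2^{3k+1}$, which is at most $2^{4k}$ for large $n$. Let $A$
be the set of integers in $[0,Q)$ whose bit $3k$ is $1$. It is a union
of $d+2$ intervals. For each position $p$ and each pattern on its
list, include the club of Lemma~\ref{lem-club} for $A$ and the form
\[ U=2^{2k}\ell+E. \]
Add one momentum trader with zero weights and threshold $1$, who always
sells. Fix $P_0$, and let the first $K$ price moves be
$\alpha(2x_t-1)$ for $t=1,\ldots,K$. Property 1 is immediate.

Suppose that there is no carry or false alarm up to day $T$. We show
by induction that the net order on each day $K<t\le T$ is $2x_t-1$.
Let $t$ be position $p$ of block $\beta+1$, and note that
$0\le2^{2k}\ell<Q$ for every club.

A club for a position other than $p$ has net order $0$. Indeed,
$U\bmod q\in A$ would put $E$ within $Q$ of a multiple of $q$, which
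is a false alarm.

A club for position $p$ reads the true $\bar a_\beta$ and
$c_{\beta,i}$. By~(\ref{eq-tag}),
\[ U\equiv 2^{2k}\ell+e+2^{5k}\sum_{i\in I}2^i(\mu_i-\beta_i)\pmod q, \]
where $e$ is a sum of at most $k$ rounding errors from $[0,2^k)$. Thus
$0\le e<2^{2k}$ and $0\le2^{2k}\ell+e<Q$. If $\beta$ does not match
the pattern, the sum over $I$ is nonzero modulo $2^k$. Then
$U\bmod q\ge2^{5k}$, and the club has net order $0$. For the one
pattern that $\beta$ matches, $U\bmod q=2^{2k}\ell+e$. Bit $3k$ of this
number is bit $k$ of $\ell$, which is $x_t$. So this club has net
order $2x_t$, and the permanent seller contributes $-1$.

This completes the induction. Property 2 now follows from
Lemmas~\ref{lem-seq} and~\ref{lem-bad}.
\end{proof}

\section{Predicting a PSMC Market}\label{sec-ps}
The market of Theorem~\ref{thm-wt} is finely tuned, and its proof does
not survive outside orders. We now turn to independent traders and an
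active speculator. The plan is to replace the traders by coin flippers
one at a time. A single step faces two difficulties: the trader's
windows are not uniform, and her orders are not noisy.
Section~\ref{sec-lpn} prepares a lemma for each. Notation from
Section~\ref{sec-wt} is no longer in force.

\subsection{Two Lemmas on Noisy Parities}\label{sec-lpn}
Let $dB\le n$. A {\it source} is an efficient interactive algorithm of
the following form. It first announces $x^0\in\bits^n$, and then runs
for at most polynomially many rounds. In each round it generates a
vector $x\in\bits^n$ and then receives an answer bit. The vector is
generated in $d$ consecutive {\it stages}, which produce
$x^{(1)},\ldots,x^{(d)}\in\bits^B$, followed by the remaining $n-dB$
bits. The source may stop at any time, and it outputs a verdict bit
when it does.

The source is {\it $\delta$-unpredictable} if, from every state at the
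start of a stage and for every $u\in\bits^B$, the probability of
completing the stage with output $u$ is at most $\delta$. {\it Real}
answers are $\ip{s}{x+x^0}+e\bmod2$, where $s\in\bits^n$ is uniform and
chosen once, and $e$ is a fresh bit with $\Pr[e=1]=\eta$. {\it Ideal}
answers are fresh fair bits.

\begin{lemma}\label{lem-source}
Assume LPN, and let $d=n^{\Omega(1)}$. If a source is
$\delta$-unpredictable with $\delta$ negligible, then its verdicts
under real and ideal answers are indistinguishable.
\end{lemma}
\begin{proof}
We simulate the source from LPN samples of dimension $d$, with vector
arithmetic modulo $2$. Choose $h_1,\ldots,h_d\in\bits^B$ and
$s_0\in\bits^n$ uniformly, and define a linear map $H$ by
$Hx=(\ip{h_i}{x^{(i)}})_{i\le d}$. In each round take a new sample
$(a,z)$, try to steer the source so that $Hx=a+Hx^0$, and answer
$z+\ip{s_0}{x+x^0}$. If the steering succeeds and $z=\ip{a}{s^*}+e$,
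this is the real answer for $s=s_0+H^\top s^*$. That vector is uniform
and independent of $H$. If $z$ is uniform, the answer is ideal.

The target $\tau$ for stage $i$ is bit number $i$ of $a+Hx^0$. It is a
fair bit, independent of the simulation so far. Run the stage once,
and if the source stops, keep that run. Otherwise discard it and rerun
the stage from the same state up to $R$ times. Keep the first
completed rerun whose output $u$ has $\ip{h_i}{u}=\tau$, and abort if
there is none.

Let $p_\tau$ be the probability that an ordinary run is completed with
$\ip{h_i}{u}=\tau$, and let $p=p_0+p_1$. Runs that stop are kept with
their ordinary probabilities. A completed run of parity $\tau$ is kept
with total probability $\frac p2(1-(1-p_\tau)^R)$, and has its
ordinary conditional distribution. So the statistical distance between
the kept run and an ordinary run is at most
\[ \sum_{\tau=0}^1\Bigl(\max\{p_\tau-p/2,\,0\}+p_\tau(1-p_\tau)^R\Bigr)
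   \le\frac{|p_0-p_1|}2+\frac1R . \]
For a fixed state, Parseval's identity gives
\[ {\rm E}_{h_i}\bigl[(p_0-p_1)^2\bigr]
   =\sum_u\Pr[\mbox{completed with output }u]^2\le\delta. \]
In an ordinary execution, with either kind of answers, the state is
independent of $H$. Couple the simulation with an ordinary execution
until they first differ. If there are at most $T$ rounds, they differ
with probability at most $Td(\sqrt\delta+1/R)$. Given a verdict gap of
$n^{-O(1)}$ for infinitely many $n$, a large enough polynomial $R$
therefore yields a distinguisher for LPN.
\end{proof}

From now on $I$ is the number of heads in $k$ fair coin flips, and
$f(i)=\Pr[I=i]$.

\begin{lemma}\label{lem-mask}
For every constant $\eta\in(0,1/2)$, there is an efficient randomized
map $\Psi$ from $\{-1,+1\}$ to the integers with the following
properties.
\begin{enumerate}
\item If $v$ is a fair sign, then $\Psi(v)$ is distributed as $I$ plus
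an independent fair sign.
\item If $u$ is a fixed sign and $v=u(-1)^e$ with $\Pr[e=1]=\eta$, then
$\Psi(v)$ is within statistical distance $2^{-\Omega(k)}$ of $I+u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $-1\le i\le k+1$, let
\[ \mu(i)=\frac{f(i-1)+f(i+1)}2,\qquad
   g(i)=\frac{f(i-1)-f(i+1)}{2\mu(i)} . \]
Then $I+u$ has distribution $\mu(1+ug)$. Let $g'(i)=g(i)/(1-2\eta)$ if
$|g(i)|\le1-2\eta$, and let $g'(i)=0$ otherwise. Since
$\mu(k-i)=\mu(i)$ and $g'(k-i)=-g'(i)$, the function $\mu(1+vg')$ is a
probability distribution. Let $\Psi(v)$ be a sample from it.

Property 1 is immediate. In property 2, ${\rm E}[v]=(1-2\eta)u$, so the
two distributions agree wherever $|g(i)|\le1-2\eta$. We have
\[ \frac{f(i-1)}{f(i+1)}=\frac{i(i+1)}{(k-i)(k-i+1)} . \]
Hence there is a constant $\zeta>0$ such that they agree whenever
$|i-k/2|\le\zeta k$. The remaining values have probability
$2^{-\Omega(k)}$ by Hoeffding's inequality.
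\end{proof}

\subsection{A Hard Case: A Speculator below the Threshold}
Fix a constant $\epsilon\in(0,1)$, a polynomial horizon $T$, and an
efficient speculator of power $b=(1-\epsilon)\sqrt{2\ln n}$. Put
\[ M=\lceil n^{1-\epsilon/2}\rceil,\qquad B=2M,\qquad
   d=\lfloor n^{\epsilon/3}\rfloor . \]
For large $n$ we have $dB\le n$ and $T<2^k$.

For the analysis, we change the market in two ways.
\begin{enumerate}
\item
On every day, $k$ {\it phantom} traders of size $1/2$ flip coins, and
their orders are included in $D_t$.
\item
Call day $t$ {\it close} if $|D_t|\le W$. A {\it stretch} is a set of
$M$ consecutive positive multiples of $2^j$, for some $1\le j\le k$.
The market is {\it suspended} for good as soon as a stretch ends with
fewer than $k$ close days.
\end{enumerate}
Order the $m$ real traders by decreasing scale, and within a scale by
increasing size. Let ${\cal G}_r$ be the changed market in which the
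first $r$ of them flip coins and the others follow
Rule~\ref{rule-ps}. Its {\it transcript} consists of the speculator's
random bits and the values $D_t$, up to day $T$ or suspension. Call a
transcript {\it bad} if the market is suspended or some
$|D_t|\le k/2$.

We use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT91}. It
states that for every $\gamma>0$ there are constants $b_0,\kappa>0$
with the following property. If $S$ is a sum of independent mean-zero
variables bounded by $W$, with total variance $\sigma^2$, and
$b_0\le b\le\kappa\sigma/W$, then
$\Pr[S>b\sigma]\ge\exp(-(1+\gamma)b^2/2)$.

\begin{lemma}\label{lem-ideal}
The transcript of ${\cal G}_m$ is bad with negligible probability.
\end{lemma}
\begin{proof}
Let the market run on regardless of suspension, and condition on the
past and on $v_t$. Then $D_t=v_t+S$, where $S$ is a sum of
$h\le4k^2(k+1)+k\le9k^3$ independent symmetric terms bounded by $W$.
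Its variance $\sigma^2$ is at least $\sigma_t^2\ge kW^2$. Since
$b=o(\sqrt k)$, Kolmogorov's bound with $\gamma=\epsilon$ gives
\[ \Pr[\,|S|\ge|v_t|\,]\ge n^{-(1+\epsilon)(1-\epsilon)^2}
   \ge n^{\epsilon-1}. \]
Let $S_i$ be $S$ with its first $i$ terms negated. The sequence
$S_0,\ldots,S_h$ moves from $S$ to $-S$ in steps of at most $2W$. So
if $|S|\ge|v_t|$, some $S_i$ is within $W$ of $-v_t$. Every $S_i$ has
the distribution of $S$. Hence day $t$ is close with conditional
probability at least $n^{\epsilon-1}/(10k^3)$.

The number of close days in a stretch therefore dominates a binomial
variable of mean at least $n^{\epsilon/2}/(10k^3)\ge2k$. It is less
than $k$ with probability at most $e^{-k/4}$, and at most $kT$
stretches end by day $T$.

Finally, on each day select one active trader of each size. Their net
order is uniform over $2^k$ distinct integers. So
$\Pr[|D_t|\le k/2]\le(k+1)2^{-k}$.
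\end{proof}

\begin{lemma}\label{lem-step}
Assume LPN. For $1\le r\le m$, the transcripts of ${\cal G}_{r-1}$ and
${\cal G}_r$ are indistinguishable.
\end{lemma}
\begin{proof}
Let trader $r$ have type $(j,\phi,w)$ and trading days
$t_0<t_1<\cdots$. If $t_0>T$ there is nothing to prove, so we may
assume that $j<k$. We build a source that simulates the market and
outputs the verdict of a given efficient test on the transcript. It
chooses the private data of all other traders itself.

The source simulates the days before $t_0$ and announces $x^0=x(t_0)$.
It picks a fair bit $c'$, and lets trader $r$ order
$w(-1)^{y_{t_0-1}+c'}$ on day $t_0$. Round $\rho\ge1$ simulates the
days $t_{\rho-1},\ldots,t_\rho-1$, and so generates the window
$x(t_\rho)$ in order. Each stage covers $B$ consecutive multiples of
$2^j$ and the days between them. The source stops at suspension or
after day $T$.

On each trading day of trader $r$, there are $k$ traders of size $w/2$
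who flip coins. They are the phantoms if $w=1$, and otherwise are
traders of type $(j,\phi,w/2)$, who precede $r$. Their net order is
distributed as $w(I-k/2)$. After receiving the answer $z$ in round
$\rho$, the source replaces the joint order of these $k$ traders and
trader $r$ on day $t_\rho$ by
\[ w\bigl(\Psi(v)-k/2\bigr),\qquad
   \mbox{where } v=(-1)^{y_{t_\rho-1}+c'+z}. \]

With ideal answers, the simulation is ${\cal G}_r$ by property 1 of
Lemma~\ref{lem-mask}. With real answers, put
$c=c'+\ip{s}{x^0}\bmod2$. The pair $(c,s)$ is uniform and independent
of the days before $t_0$, and the order on day $t_0$ obeys
Rule~\ref{rule-ps} for this pair. On day $t_\rho$ we have
$v=u(-1)^e$, where $wu$ is the order that the rule prescribes. By
property 2, the simulation is within statistical distance
$T2^{-\Omega(k)}$ of ${\cal G}_{r-1}$.

By Lemma~\ref{lem-source}, it remains to show that the source is
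unpredictable. Fix a state at the start of a stage and a candidate
output, which prescribes a value $y^*_t$ for each multiple $t$ of
$2^j$ in the stage. These $2M$ days contain a stretch of multiples of
$2^{j+1}$. On each day $t$ of this stretch, $k$ traders of scale $j+1$
and size $W$ flip fresh coins, because they precede $r$. Condition on
the past and on all other orders of day $t$. Then $D_t$ is a constant
plus $2WI$.

The event that day $t$ is close and $y_t=y^*_t$ confines $D_t$ to
$[0,W]$ or to $[-W,0)$. It therefore holds for at most one value $i$
of $I$, and one of the values $i\pm1$ gives $y_t\ne y^*_t$. If
$k/4\le i\le3k/4$, then $f(i)\le4f(i\pm1)$. Otherwise
$f(i)\le e^{-k/8}$. Hence
\[ \Pr[\mbox{$t$ is close and }y_t=y^*_t]
   \le4\Pr[y_t\ne y^*_t]+e^{-k/8}. \]
Let $Y_t=0$ if $y_t\ne y^*_t$ or the source has already stopped.
Otherwise let $Y_t=5/4$ if day $t$ is close, and $Y_t=1$ if it is not.
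By the last inequality, $Y_t$ has expectation at most $1+e^{-k/8}$
given the past. So the product of the $Y_t$ over the stretch has
expectation at most $(1+e^{-k/8})^M\le2$.

If the stage is completed with the candidate output, the market was
not suspended. The stretch then has at least $k$ close days, and the
product is at least $(5/4)^k$. By Markov's inequality, the source is
$2(4/5)^k$-unpredictable.
\end{proof}

\begin{theorem}\label{thm-hard}
Assume LPN, and let $\epsilon\in(0,1)$ be constant. For every
polynomial $T$, no efficient speculator of power at most
$(1-\epsilon)\sqrt{2\ln n}$ can distinguish the first $T$ days of a
PSMC market from those of the corresponding coin market with
non-negligible advantage. In particular, without a speculator, the
prices are indistinguishable from a simple symmetric random walk with
steps $\pm\alpha$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-step}, the transcripts of ${\cal G}_0$ and
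${\cal G}_m$ are indistinguishable. Badness is efficiently
recognizable, so by Lemma~\ref{lem-ideal} it has negligible
probability in both.

The phantoms contribute at most $k/2$ to $|D_t|$. If a transcript is
not bad, then by induction on $t$, deleting them changes no price and
hence no other order. So the speculator's view in ${\cal G}_0$ is
within negligible statistical distance of her view in the PSMC market.
The same holds for ${\cal G}_m$ and the coin market. This proves the
first claim.

For the second, the daily moves of the coin market without a
speculator are independent and symmetric. As in
Lemma~\ref{lem-ideal}, each is zero with probability at most $2^{-k}$.
\end{proof}

\subsection{An Easy Case: A Speculator above the Threshold}
A slightly stronger speculator can control a whole window, and so can
make the market repeat itself.

\begin{theorem}\label{thm-easy}
Let $\epsilon>0$ and $b\ge(1+\epsilon)\sqrt{2\ln n}$. There is an
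efficient speculator of power $b$ who does not trade on day $2n+1$ and
announces that day's price move in advance. In a PSMC market she is
right with probability at least $1-4n^{-2\epsilon}$. In the coin
market she is right with probability at most $1/2$.
\end{theorem}
\begin{proof}
She holds on day $1$, buys $\lfloor b\sigma_t\rfloor$ shares on each
day $t=2,\ldots,2n$, and announces that day $2n+1$ will repeat the move
of day $1$.

Consider the two fixed histories with $y_1\in\bits$ and
$y_2=y_3=\cdots=0$. The defaults $c$ are independent fair bits. So for
either history, the net order that the traders would place on day $t$
is a sum of independent symmetric terms with variance $\sigma_t^2$. It
is an integer, so it outweighs her purchase only if it is less than
$-b\sigma_t$. By Hoeffding's inequality, this has probability at most
$e^{-b^2/2}\le n^{-1-2\epsilon}$. A union bound over both histories
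and all days shows that $y_2=\cdots=y_{2n}=0$, except with probability
$4n^{-2\epsilon}$.

Days $1$ and $2n+1$ are odd, so the only traders on either day are
those of scale $0$ and phase $1$. On both days their windows are all
zero and $y_{t-1}=0$. They therefore place the same orders, and the
announcement is right. In the coin market the move on day $2n+1$ is
independent of the past, and none of its three values has probability
above $1/2$.
\end{proof}

\section{Future Research Directions}\label{sec-future}
Our two markets have complementary strengths. The WTMC market has
traders of equal size whose rules never change, but their weights are
coordinated. The PSMC market has independent traders, but needs a wide
range of sizes and time scales. We do not know whether individually
predictable traders who are both independent and of equal size can be
proved to generate pseudorandom prices under a standard assumption. A
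first step would be to decide whether one time scale suffices in
Theorem~\ref{thm-hard}.

The parameters are asymptotic, and we make no claim that either model
fits real prices. It would be useful to reduce the memory size in
Theorem~\ref{thm-wt}, and to replace its assumption by LWE with a
polynomial modulus.

Finally, the speculator of Theorem~\ref{thm-easy} foresees one move
after steering the market for $2n$ days. Can a speculator of the same
power learn enough about the calendars to keep predicting after she
stops trading altogether? If so, $\sqrt{2\ln n}$ standard deviations
would also be the point at which an outsider can turn herself into an
insider.

\end{document}
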